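# The Memory Cost of Regret Transfer: Lower Bounds for Warm Starts in Large Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Search in simultaneous-move games solves many similar normal form games, and Simultaneous AlphaZero warm starts them from fitted regrets and average strategies. We bound what this or any other compact warm start can save in the worst case. An encoder stores $S$ bits about an $n\times n$ zero-sum game with payoffs in $[-1,1]$. Each payoff then moves by at most $\delta$, and a randomized solver must reach Nash gap $\epsilon$ in the new game. If $\epsilon>2\delta$, a stored equilibrium suffices. Suppose instead that $\epsilon$ is below $2\delta$ by a constant factor, that $\epsilon$ is small, and that $n\ge\epsilon^{-5}$. First, we prove that the solver needs $\Omega(n/\epsilon^2)$ payoff entries unless $S=\Omega(\delta^2\epsilon^2n^2)$, and $\tilde\Omega(\epsilon^{-2/3})$ matrix-vector products unless $S=\tilde\Omega(\delta^2\epsilon^{16/3}n^2)$. Up to logarithms, these are the costs of solving with no prior at all. Second, a stored payoff table lowers the cost to $O((\delta/\epsilon)^2\log n)$ rows and columns. For $\epsilon=\delta=n^{-a}$ with fixed $0<a\le1/5$, the memory needed to solve from polylogarithmically many rows and columns is $\tilde\Theta(n^2)$.

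## 1 Introduction

An agent that plans against an opponent rarely meets a wholly new problem. The game it faces at deployment usually resembles one it solved in training, so it is natural to keep a summary of the earlier solution and resume from it.

Simultaneous AlphaZero (Becker and Sunberg 2025) keeps two kinds of information. Its value function supplies an estimate for every *joint* action at a node. Its regret and strategy priors supply a few numbers for every *individual* action. For the second kind, the authors prove an approximate regret transfer theorem. As we note in Section 2.2, their bound never beats the better of two extremes: discarding the prior, or trusting it and not searching.

This could be a weakness of the analysis, of regret matching, or of the choice to store regrets. We show that in large games the same alternative binds every solver and every summary much smaller than the payoff table.

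**Contributions.** We prove lower bounds for arbitrary $S$-bit summaries of an $n\times n$ game and arbitrary randomized solvers. Let $\delta$ bound the change in payoffs, let the desired gap $\epsilon$ be small, and let $n\ge\epsilon^{-5}$. Any gap above $2\delta$ needs no search. Improving on $2\delta$ by a constant factor costs as much as a cold start, up to logarithms, even with $n^2\,\mathrm{poly}(\epsilon/\log n)$ stored bits (Theorem 1). This holds whether we count payoff evaluations or full-information iterations. For $n\ge\epsilon^{-8}$ it covers regret and strategy priors with nearly zero fitting error (Corollary 1). A payoff table escapes the lower bound (Theorem 2). When $\epsilon=\delta=n^{-a}$ with $0<a\le1/5$, its memory is optimal for its speed up to logarithms (Corollary 2).

## 2 Background

### 2.1 Normal Form Games and Queries

A game is a matrix $G\in[-1,1]^{n\times n}$ whose row player maximizes. For mixed strategies $x,y$ in the simplex $\Delta_n$, let
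$$\overline v_G(y)=\max_i(Gy)_i,\qquad \underline v_G(x)=\min_j(x^\top G)_j .$$
The value $\operatorname{val}(G)$ lies between these two numbers, and the *Nash gap* is $\overline v_G(y)-\underline v_G(x)$. We write $x(I)=\sum_{i\in I}x_i$, and $\|G\|_\infty$ for the largest absolute entry. Tildes hide factors polylogarithmic in $n$ and $1/\epsilon$.

An *entry query* returns one exact payoff $G_{ij}$. A *matvec query* takes any $x,y\in\mathbb R^n$ and returns $Gy$ and $G^\top x$. One full-information iteration of regret matching is one matvec query.

### 2.2 Regret Transfer

Becker and Sunberg run $T_1$ iterations in a source game $\Gamma$ and fit the average regrets to within $\delta_R$. They then continue, with weight $w$, for $T_2$ iterations in a target game $\Gamma'$ satisfying $\|\Gamma'-\Gamma\|_\infty\le\delta$. Put $\lambda=wT_1/(wT_1+T_2)$. For admissible $w$, their Theorem 1 bounds the weighted average regret by
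$$2\sqrt{n(1-\lambda)/T_2}+\lambda(2\delta+\delta_R).$$
This is concave in $\lambda$, so it is at least $\min\{2\sqrt{n/T_2},\,2\delta+\delta_R\}$. To ask whether any method does better than such a minimum, we leave both the summary and the solver unrestricted.

**Definition 1.** An *$(n,\delta,\epsilon)$-transfer scheme* with $S$ bits and $T$ queries consists of an encoder and a solver that share a random seed $\omega$. The encoder maps $\Gamma$ to a summary $\phi(\Gamma,\omega)\in\{0,1\}^S$. The solver reads the summary, makes at most $T$ adaptive queries to $\Gamma'$, and outputs $(x,y)$. For every pair of games with $\|\Gamma'-\Gamma\|_\infty\le\delta$, the output must have gap at most $\epsilon$ in $\Gamma'$ with probability at least $2/3$.

Both parties are measurable and have unlimited computation. The target is fixed before the seed is drawn.

## 3 Related Work

Brown and Sandholm (2014) introduced regret transfer with regrets re-evaluated in the new game, and later gave a warm start from strategies alone (Brown and Sandholm 2016). Becker and Sunberg (2025) remove the re-evaluation and allow fitting error. Harris et al. (2023) prove upper and lower regret bounds for sequences of similar games. These works do not bound what an arbitrary summary of a given size can achieve.

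Without a prior, $O(n\log n/\epsilon^2)$ entry queries suffice (Grigoriadis and Khachiyan 1995), as do $\tilde O(\epsilon^{-2/3})$ matvec queries (Karmarkar, O'Carroll, and Sidford 2026). Kornowski and Shamir (2024) match the latter for deterministic solvers, and Wu and Fang (2026) treat randomized solvers. Clarkson, Hazan, and Woodruff (2012) give entry lower bounds for linear separation. These are the closest lower bounds to ours, and all concern $S=0$, a case for which we claim no novelty. They do not carry over directly, since an encoder that sees a hard instance can store its solution.

Lower bounds with advice are studied in cryptography through presampling (Unruh 2007; Coretti et al. 2018), and for succinct matrix-vector data structures (Chakraborty, Kamma, and Larsen 2018). Generic presampling on $n^2$ entries gives nothing once $ST\ge n^2$. At $T=n/\epsilon^2$, it therefore cannot handle even one regret vector. Our erasure lemma uses the mismatch between source and target to remove the dependence on $T$. Its starting point is the information bound for the index problem (see Kremer, Nisan, and Ron 1999).

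## 4 Limits of Compact Transfer

**Table 1: Quick reference.** The lower bounds assume the hypotheses of Theorem 1.

| Stored | Gap | Entry queries | Matvec queries |
|---|---|---|---|
| Nothing (prior work) | $\epsilon$ | $O(n\log n/\epsilon^2)$ | $\tilde O(\epsilon^{-2/3})$ |
| An equilibrium | $\epsilon>2\delta$ | $0$ | $0$ |
| Any summary small enough for Theorem 1 | $\epsilon\le(2-\kappa)\delta$ | $\Omega(n/\epsilon^2)$ | $\tilde\Omega(\epsilon^{-2/3})$ |
| A payoff table | $\epsilon\le2\delta$ | $O(n(\delta/\epsilon)^2\log n)$ | $O((\delta/\epsilon)^2\log n)$ |

Section 4.1 shows that a small perturbation makes a summary uninformative about most blocks of a game. Section 4.2 uses a second perturbation to make those blocks decide the equilibrium. Section 4.3 gives the complementary upper bounds. All proofs are in the appendix.

### 4.1 Erasing a Block from a Summary

A short summary says little about a typical block on its own. It may say a great deal once the other blocks are known, as a parity check does, and one matvec query touches every block. We defeat such summaries by letting a private coin slightly change the amplitude of each block.

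Fix an integer $q\ge1$ and any distribution $\nu$ on arrays with entries in $[-1,1]$. For each $b\in[K]$, independently draw an array $G_b\sim\nu$, a uniform level $t_b\in\{0,\dots,2q-1\}$, and a fair coin $\beta_b\in\{0,1\}$. With $\operatorname{amp}(t)=\min\{t/q,1\}$, set
$$X_b=\operatorname{amp}(t_b+\beta_b)\,G_b,\qquad Y_b=\operatorname{amp}(t_b)\,G_b. \tag{1}$$
The source will be built from $X$ and the target from $Y$, which differ by at most $1/q$ per entry. Call block $b$ *full* if $t_b\ge q$. This has probability $1/2$ and implies $Y_b=G_b$.

**Lemma 1 (Erasure).** *Let $\omega$ be independent of the variables in (1), and let $W=(\omega,(G_b,t_b)_{b\in[K]})$. Let $M=\phi(X,\omega)$ be any $S$-bit summary, and let $M^b$ be the summary obtained after replacing $X_b$ by zero. If $\eta_b$ is the total variation distance between the laws of $(M,W)$ and $(M^b,W)$, then*
$$\frac1K\sum_b\eta_b\le2q\sqrt{S/K}.$$
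*Conditioned on block $b$ being full, the distance is at most $2\eta_b$.*

Since $W$ determines $Y$, the lemma holds even against a solver that reads all of $Y$.

### 4.2 Query Lower Bounds

We use the rest of the mismatch allowance for payoff bonuses slightly larger than $\epsilon/2$. With entry queries, the bonuses make the row player's success depend on finding many hidden rows in one narrow group of columns. With matvec queries, they direct both players to one of many small games packed into the matrix. In both cases, Lemma 1 lets us replace the summary by one computed without the block in question.

**Theorem 1 (Compact transfer costs as much as restarting).** *For every $\kappa\in(0,1]$ there is $c>0$ with the following property. Suppose*
$$0<\delta\le1,\qquad 0<\epsilon\le\min\{c,(2-\kappa)\delta\},\qquad n\ge\epsilon^{-5},$$
*and consider an $(n,\delta,\epsilon)$-transfer scheme with $S$ bits and $T$ queries.*

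*(a) With entry queries, if $S\le c\,\delta^2\epsilon^2n^2$, then $T\ge c\,n/\epsilon^2$.*

*(b) With matvec queries, if $S\le c\,\delta^2\epsilon^{16/3}n^2/\ln^2n$, then $T\ge c\,\epsilon^{-2/3}/\ln^{1/3}(1/\epsilon)$.*

Regret and strategy priors fall below both memory thresholds in large games.

**Corollary 1 (Regret and strategy priors).** *Fix $\kappa\in(0,1]$. Let $\delta\le1$, let $\epsilon\le(2-\kappa)\delta$ be sufficiently small, and let $n\ge\epsilon^{-8}$. Suppose a solver's only information about $\Gamma$ is an estimate of both players' average regrets and strategies. If it meets the guarantee of Definition 1 whenever the estimates are accurate to $2^{-n^{1/20}}$, then it obeys the query lower bounds of Theorem 1.*

### 4.3 What Memory Buys

The constant $2$ in Theorem 1 is optimal, and so is the exponent of $n$ in its memory thresholds.

**Theorem 2 (Stored equilibria and stored payoffs).** *Let $n\ge2$ and $0<\delta\le1$.*

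*(a) If $\epsilon>2\delta$, there is a scheme with $T=0$ and $S=O\big(n\log(2+n/(\epsilon-2\delta))\big)$.*

*(b) If $0<\epsilon\le2\delta$, there is a scheme with $S=O(n^2\log(2/\delta))$ that reads $O((\delta/\epsilon)^2\log n)$ rows and columns of $\Gamma'$.*

Part (b) is a routine combination of the sampling of Grigoriadis and Khachiyan (1995) with optimistic updates (Rakhlin and Sridharan 2013). Rescaling Theorem 1 shows that its speed requires nearly all of its memory.

**Corollary 2 (Memory-query tradeoff).** *There is an absolute constant $c'>0$ such that, for $n^{-1/5}\le\delta\le c'$, every $(n,\delta,\delta)$-transfer scheme with $1\le S\le c'n^2/\ln^2n$ needs*
$$\Omega\Big(\min\Big\{\frac n{\delta^2},\frac{n^2}{\sqrt S}\Big\}\Big)\ \text{entry queries},\qquad\text{or}\qquad \tilde\Omega\Big(\min\Big\{\delta^{-2/3},\Big(\frac{n^2}S\Big)^{1/11}\Big\}\Big)\ \text{matvec queries},$$
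*according to its query model. Hence, for $\epsilon=\delta=n^{-a}$ with fixed $0<a\le1/5$, a memory of $\tilde\Theta(n^2)$ bits is necessary and sufficient for $\tilde O(n)$ entry queries, and likewise for $\tilde O(1)$ matvec queries.*

## 5 Conclusion

In the worst case over large games, a compact prior reaches any gap above $2\delta$ without search, and saves at most logarithmic factors once the gap is a constant factor smaller. No change of transfer weight, solver, or per-action statistic avoids this. An estimate for every joint action, which a value function provides, does avoid it.

The lower bounds require many actions and unstructured payoffs. They do not apply to the three-action benchmarks of Becker and Sunberg, and they leave room for gains on structured families. We do not know whether the powers of $\delta$ and $\epsilon$ in the memory thresholds can be removed, or whether Corollary 2 is tight between its endpoints.

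## Appendix A: Theoretical Results

Under the hypotheses of Theorem 1, set
$$\alpha=\Big(\frac12+\frac\kappa8\Big)\epsilon,\qquad\zeta=\frac{\kappa\epsilon}{16},\qquad q=\Big\lceil\frac4{\kappa\delta}\Big\rceil.$$
Since $\alpha\le(1-\kappa/4)\delta$, we have
$$\alpha\le\epsilon,\qquad2\alpha=\epsilon+4\zeta,\qquad\alpha+1/q\le\delta. \tag{2}$$
Implicit constants depend only on $\kappa$. A term $o(1)$ tends to zero as $c\to0$, uniformly over the admissible parameters. Note that $n\ge c^{-5}$.

### A.1 Erasure

**Proof of Lemma 1.** Let $I_b=I(M;\beta_b\mid W)$, in nats. The coins are independent given $W$, so
$$\sum_bI_b\le I(M;\beta_1,\dots,\beta_K\mid W)\le S.$$

Fix $b$ and condition on all of $W$ except $t_b$. Let $P_t$ be the law of the summary, over the other coins, when block $b$ is set to $\operatorname{amp}(t)G_b$. Put $d_t=\operatorname{TV}(P_t,P_{t+1})$, which is zero for $t\ge q$.

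Given also $t_b=t$, the law of $M$ is $(P_t+P_{t+1})/2$ and the law of $M^b$ is $P_0$. The triangle inequality gives $\eta_b\le\mathbb E\sum_{t<q}d_t$.

Both $P_t$ and $P_{t+1}$ are at distance $d_t/2$ from their average. By Pinsker's inequality, the information that $M$ carries about $\beta_b$ under this conditioning is at least $d_t^2/2$. Averaging over the $2q$ levels gives $I_b\ge\frac1{4q}\mathbb E\sum_{t<q}d_t^2$. By Cauchy–Schwarz,
$$\eta_b\le\Big(q\,\mathbb E\sum_{t<q}d_t^2\Big)^{1/2}\le2q\sqrt{I_b}.$$
Averaging over $b$ proves the first claim. The second holds because fullness is determined by $W$ and has probability $1/2$. ∎

### A.2 Entry queries

We first show that random columns force the row player to spread its probability. The lower-tail estimate uses the splitting argument of Montgomery-Smith (1990).

**Lemma 2 (Spreading).** *Let $0<\theta<1$ and $n^{-1/5}\le\epsilon\le\theta/10$. Put $u=\lfloor(\ln n)/12\rfloor$, $r=\lfloor(\theta/(10\epsilon))^2\rfloor$ and $s=ur$. Let $F$ have $n$ rows, at least $n/2$ columns, and independent uniform entries in $\{\pm\frac12\}$. With probability $1-O(n^{-1/20}\sqrt{\ln n})$, every $x\in\Delta_n$ with $\min_j(x^\top F)_j\ge-2\epsilon$ satisfies $x(I)<\theta$ for all $|I|\le s$.*

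**Proof.** Let $\sigma$ be uniform on $\{\pm1\}^n$. For any vector $z$, the Paley–Zygmund inequality and symmetry give
$$\Pr[z^\top\sigma\le-\|z\|_2/2]\ge3/32\ge e^{-3}.$$
Suppose $x(I)\ge\theta$ and $|I|\le s$. Split $I$ into $u$ parts of size at most $r$. On each part $I'$, the restriction of $x$ has Euclidean norm at least $x(I')/\sqrt r$. Apply the last display to every part, and require the coordinates outside $I$ to contribute at most zero. By independence, with probability at least $e^{-3u}/2\ge n^{-1/4}/2$,
$$x^\top\sigma\le-\theta/(2\sqrt r)\le-5\epsilon.$$
Thus $\psi(z)=\max\{0,-z-4\epsilon\}$ satisfies $\mathbb E\psi(x^\top\sigma)\ge n^{-9/20}/2$.

Let $\hat{\mathbb E}$ average over the columns $\sigma$ of $2F$. The function $\psi$ is $1$-Lipschitz with $\psi(0)=0$, and $\Delta_n$ has $n$ vertices. Symmetrization and contraction (Ledoux and Talagrand 1991) therefore give
$$\mathbb E\sup_{x\in\Delta_n}\big|\hat{\mathbb E}\psi(x^\top\sigma)-\mathbb E\psi(x^\top\sigma)\big|=O\big(\sqrt{\ln n/n}\big).$$
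By Markov's inequality, the supremum is below $n^{-9/20}/2$ with the stated probability. On that event every $x$ as above has $\hat{\mathbb E}\psi>0$, so some column has $(x^\top F)_j<-2\epsilon$. ∎

**Proof of Theorem 1(a).** Set $\theta=\kappa/64$ and $m=\lceil2\ln n/\zeta^2\rceil$, and take $s$ from Lemma 2. There is $\rho\in(0,1)$, depending only on $\kappa$, with $s\ge\rho m$ whenever $c$ is small. Put
$$k=\lceil10/(\rho\zeta^2)\rceil,\qquad g=\lfloor n/(2k)\rfloor,\qquad p=2m/n=o(1).$$

*The games.* Reserve $g$ disjoint groups $J_1,\dots,J_g$ of $k$ columns each. Block $b=(i,h)$ consists of the entries $\{i\}\times J_h$, so there are $K=ng=\Omega(\epsilon^2n^2)$ blocks.

Let $Z\in[-\frac12,\frac12]^k$ have independent coordinates with density $f(z)=2\cos^2(\pi z)$. Let $\nu$ be the law of the vector that equals $Z$ if the average of its coordinates lies in $[-\zeta,\zeta]$, and equals zero otherwise. This law is symmetric. By Chebyshev's inequality, it is within total variation $1/(4k\zeta^2)\le\rho/40$ of the law of $Z$.

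Draw $X,Y$ by (1). Fill the remaining columns with an independent $F$ as in Lemma 2, and regard $F$ as part of $\omega$ in Lemma 1. The source is $\Gamma=[X\ F]$.

Independently choose a uniform group $h^*$ and marks $\xi_i\sim\operatorname{Bernoulli}(p)$. Call row $i$ *planted* if $\xi_i=1$ and block $(i,h^*)$ is full. Let $P$ be the set of planted rows. The target is $\Gamma'=[Y\ F]+E$, where
$$E_{ij}=\begin{cases}-\alpha&\text{if }i\notin P\text{ and }j\in J_{h^*},\\+\alpha&\text{otherwise.}\end{cases}$$
By (2), both games have entries in $[-1,1]$ and differ by at most $\delta$.

*A solution identifies many planted rows.* The size of $P$ is binomial with mean $m$, so $m/2\le|P|\le2m$ with probability $1-o(1)$. Given $h^*$, the marks and the levels, each column of $[Y\ F]$ has independent centered entries in $[-\frac12,\frac12]$. When $|P|\ge m/2$, Hoeffding's inequality shows that its average over $P$ is below $-\zeta$ with probability at most $e^{-m\zeta^2}\le n^{-2}$. Hence, with probability $1-o(1)$, uniform play on $P$ proves $\operatorname{val}(\Gamma')\ge\alpha-\zeta$.

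Suppose these events and the event of Lemma 2 hold, and that the solver succeeds. This has probability at least $2/3-o(1)$. The solver's row strategy then satisfies
$$\underline v_{\Gamma'}(x)\ge\alpha-\zeta-\epsilon.$$
On the columns of $F$, this gives $(x^\top F)_j\ge-2\epsilon$. Averaging over the columns in $J_{h^*}$ gives
$$\alpha-\zeta-\epsilon\le\zeta-\alpha+2\alpha\,x(P),$$
so $x(P)\ge\zeta/\alpha\ge4\theta$ by (2).

Let $Q=\{i:x_i\ge\theta/m\}$, which always has size at most $m/\theta$. The rows of $P\setminus Q$ carry mass at most $2\theta$. Thus $x(P\cap Q)\ge2\theta$, and Lemma 2 gives $|P\cap Q|>s$. We conclude that
$$\mathbb E|P\cap Q|\ge\rho m/2. \tag{3}$$

*Identifying planted rows is expensive.* We use a change of measure, as in bandit lower bounds (Mannor and Tsitsiklis 2004). For $b=(i,h)$ and $a\in\{0,1\}$, let $\Pr_b^a$ denote probability conditioned on $h^*=h$, block $b$ being full, and $\xi_i=a$. Let $N_b$ count the distinct entries of block $b$ that are queried, and let $\operatorname{avg}$ average over $b$.

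The conditioning event has probability $p/(2g)$ for $a=1$, and at least $1/(3g)$ for $a=0$. From (3), $|Q|\le m/\theta$ and $\sum_bN_b\le T$, we obtain
$$\operatorname{avg}\Pr\nolimits_b^1[i\in Q]\ge\frac\rho2,\qquad\operatorname{avg}\Pr\nolimits_b^0[i\in Q]\le\frac{3m}{\theta n}=o(1),\qquad\operatorname{avg}\mathbb E_b^0N_b\le\frac{3T}n. \tag{4}$$

Put $\ell=\lfloor(\rho/(100\epsilon))^2\rfloor$, and let $\mathcal D_b$ be the event that $i\in Q$ or $N_b>\ell$. Make two changes under each of $\Pr_b^0$ and $\Pr_b^1$. First give the solver $M^b$ in place of $M$. Then replace $G_b$, on which $M^b$ does not depend, by a fresh copy of $Z$. Together these change the probability of $\mathcal D_b$ by at most $2\eta_b+\rho/40$.

After the changes, the seed, the summary and the target outside block $b$ have the same joint law for $a=0$ and $a=1$. Independently of them, block $b$ has independent entries with density $f(\cdot+\alpha)$ if $a=0$, and $f(\cdot-\alpha)$ if $a=1$. The event $\mathcal D_b$ depends on the block only through the first $\ell$ entries revealed.

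The function $\sqrt f$, extended by zero, is absolutely continuous with $\|(\sqrt f)'\|_2=\pi$. Hence
$$\big\|\sqrt{f(\cdot+\alpha)}-\sqrt{f(\cdot-\alpha)}\big\|_2\le2\pi\alpha.$$
Squared Hellinger distance is subadditive over products, so $\ell$ samples from the two densities are within total variation $2\pi\alpha\sqrt\ell\le\rho/15$. Undoing the changes gives
$$\Pr\nolimits_b^1[\mathcal D_b]\le\Pr\nolimits_b^0[\mathcal D_b]+4\eta_b+\rho/20+\rho/15.$$
Average over $b$ and apply (4), Markov's inequality and Lemma 1:
$$\frac\rho2\le o(1)+\frac{3T}{n\ell}+8q\sqrt{S/K}+\frac\rho{20}+\frac\rho{15}.$$
The hypothesis on $S$ gives $q\sqrt{S/K}=O(\sqrt c)$. For small $c$, it follows that $T\ge\rho n\ell/12=\Omega(n/\epsilon^2)$. ∎

### A.3 Matvec queries

The first lemma turns a transfer scheme into an algorithm for smaller games that uses no summary. It packs the small games using a design in the sense of Nisan and Wigderson (1994).

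**Lemma 3 (Removing the summary).** *There is $N=O(\epsilon^{-2}\ln n)$ with the following property. Let $\nu$ be any distribution on $[-\frac12,\frac12]^{m\times m}$, and suppose $g=\lfloor n/(mN)\rfloor\ge1$. An $(n,\delta,\epsilon)$-transfer scheme with $S$ bits and $T$ matvec queries yields an algorithm that makes $T$ matvec queries to $G\sim\nu$ and outputs $\tilde y\in\Delta_m$ with*
$$\Pr[\overline v_G(\tilde y)<\alpha]\ge\frac23-\Pr[\operatorname{val}(G)>-\alpha]-\frac{4q\sqrt S}g.$$

**Proof.** *The packing.* Let $r=\lceil2\log_2n/\zeta\rceil$, $L=\lceil2e/\zeta\rceil$ and $N=rL$. Two random functions $[r]\to[L]$ agree in at least $\zeta r$ places with probability at most $(e/(L\zeta))^{\zeta r}\le n^{-2}$. Taking graphs and a union bound, there are sets $D_1,\dots,D_g\subseteq[N]$ of size $r$ whose pairwise intersections have size at most $\zeta r$.

Index rows and columns by $[g]\times[m]\times[N]$, and pad with zeros to size $n$. For a $g\times g$ array $Z$ of $m\times m$ blocks, define
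$$\mathsf A(Z)_{(i,a,u),(j,a',u')}=Z_{ij}(a,a')\,\mathbf 1[u\in D_j]\,\mathbf 1[u'\in D_i].$$
Draw $X,Y$ by (1), with $K=g^2$, and let $\Gamma=\mathsf A(X)$. By Lemma 1, some fixed block $b=(i,j)$ has $\eta_b\le2q\sqrt S/g$. Its rows and columns are
$$R=\{i\}\times[m]\times D_j,\qquad C=\{j\}\times[m]\times D_i.$$
Obtain $\Gamma'$ from $\mathsf A(Y)$ by adding $\alpha$ to every row in $R$ and subtracting $\alpha$ from every column in $C$. Each entry changes by at most $\alpha$, so the pair is admissible by (2). From now on, condition on block $b$ being full.

*Decoding.* Given $(x,y)$, let $\tilde x$ and $\tilde y$ be the laws of the middle index under $x$ conditioned on $R$ and under $y$ conditioned on $C$. Choose them arbitrarily if the conditioning set has mass zero.

Consider the row strategy that is uniform on $\{i\}\times\{a\}\times D_j$. Its payoff is:

- $G_b(a,a')$ against a column $(j,a',u')\in C$;
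- at least $\alpha-|D_j\cap D_{j'}|/r\ge\alpha-\zeta$ against a column with first index $j'\ne j$;
- $\alpha$ against every other column.

Maximizing over $a$, and arguing symmetrically for the column player, gives
$$\overline v_{\Gamma'}(y)\ge y(C)\,\overline v_{G_b}(\tilde y)+(1-y(C))\alpha-\zeta,$$
$$\underline v_{\Gamma'}(x)\le x(R)\,\underline v_{G_b}(\tilde x)-(1-x(R))\alpha+\zeta.$$
If $\operatorname{val}(G_b)\le-\alpha$ and $\overline v_{G_b}(\tilde y)\ge\alpha$, the gap is therefore at least $2\alpha-2\zeta>\epsilon$.

*The algorithm.* Given access to $G\sim\nu$, place it in block $b$ at full amplitude. Sample all other variables, compute $M^b$, run the solver, and output $\tilde y$. Computing $M^b$ requires no access to $G$, and each query to $\Gamma'$ is answered with one query to $G$. By Lemma 1, the solver reaches gap $\epsilon$ with probability at least $2/3-2\eta_b$. The decoding step gives the claim. ∎

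We next need a hard distribution with a known bound on its value. The rate below is the cold-start rate of Kornowski and Shamir (2024) and Wu and Fang (2026). We include a proof because we need this particular form. It uses Gaussian conditioning, as in Braverman et al. (2020) and Wu and Fang (2026), and a rotation argument in the spirit of Chewi et al. (2023).

**Lemma 4 (A hard small game).** *There is an absolute $c_0>0$ such that the following holds for all sufficiently small $\alpha$, with $d=\lfloor c_0(\alpha^2\ln(1/\alpha))^{-1/3}\rfloor$. Some distribution on $[-\frac12,\frac12]^{2d\times2d}$ has $\Pr[\operatorname{val}(G)>-\alpha]\le0.1$, while every algorithm making at most $c_0d$ matvec queries finds $y$ with $\overline v_G(y)<\alpha$ with probability at most $0.1$.*

**Proof.** *The game.* Let $H$ be a $d\times(d+1)$ standard Gaussian matrix with columns indexed by $0,\dots,d$. Put $\lambda=1/(100d)$ and $\Lambda=20\sqrt{\ln d}$. Define $A\in\mathbb R^{d\times2d}$ by $Ay=H(\lambda\mathbf 1^\top y,\ y^+-y^-)$ for $y=(y^+,y^-)$, and set
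$$G=\frac1\Lambda\begin{pmatrix}A\\-A\end{pmatrix}-\alpha\mathbf 1\mathbf 1^\top.$$
With probability at least $0.99$ we have $\|H\|_\infty\le3\sqrt{\ln d}$, and then $\|G\|_\infty\le\frac12$. Otherwise replace $G$ by zero. This changes all probabilities by at most $0.01$, so we analyze the unmodified matrix.

As $y$ ranges over $\Delta_{2d}$, the vector $w=y^+-y^-$ ranges over the unit $\ell_1$ ball, and
$$\overline v_G(y)=\|H(\lambda,w)\|_\infty/\Lambda-\alpha.$$
The kernel of $H$ is spanned by a uniformly random unit vector $(z_0,z')$. With probability at least $0.99$, $|z_0|\ge1/(100\sqrt d)$. Then $w=\lambda z'/z_0$ has $\|w\|_1\le1$, which proves $\operatorname{val}(G)\le-\alpha$.

If $\overline v_G(y)<\alpha$, then for small $c_0$ the vector $v=(1,w/\lambda)$ satisfies
$$v_0=1,\qquad\|Hv\|_2<4000\,\alpha d^{3/2}\sqrt{\ln d}\le0.01. \tag{5}$$
A query to $G$ costs one product with $H$ and one with $H^\top$. Append the product $Hv$, so that (5) is determined by the transcript. It remains to show that $\tau\le2c_0d+1$ products achieve (5) with probability at most $0.05$.

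*The law of the transcript.* Fix the algorithm's randomness. By Gram–Schmidt, assume that its right queries are orthonormal, and likewise its left queries. Let $\mathcal R$ and $\mathcal L$ be their current spans, and let $\mathcal N=\mathcal L+H\mathcal R$. By induction and rotational invariance, the block of $H$ from $\mathcal R^\perp$ to $\mathcal L^\perp$ is standard Gaussian given the transcript. Thus:

- The answer to a left query $u$ has coordinate $\langle u,Hv'\rangle$ along each earlier right query $v'$. It is standard Gaussian on $\mathcal R^\perp$.
- The answer to a right query $v$ has coordinate $\langle H^\top u',v\rangle$ along each earlier left query $u'$. It is standard Gaussian on $\mathcal N\cap\mathcal L^\perp$. Independently, its component in $\mathcal N^\perp$ has a uniform direction and squared length $\chi^2_{d-\dim\mathcal N}$.

*Comparison with a square matrix.* Now answer the same algorithm using a $(d+1)\times(d+1)$ standard Gaussian matrix $\tilde H$. Let $\mathcal N\subseteq\mathbb R^d$ again be the span of its left queries and right answers. We maintain a linear isometry $\iota:\mathcal N\to\mathbb R^{d+1}$.

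On a left query $u$, extend $\iota$ to include $u$ and answer $\tilde H^\top\iota(u)$. On a right query $v$, write $\tilde Hv=\iota(a)+e$ with $a\in\mathcal N$ and $e\perp\iota(\mathcal N)$. Draw a uniform unit vector $z\perp\mathcal N$ in $\mathbb R^d$, answer $a+\|e\|_2z$, and set $\iota(z)=e/\|e\|_2$.

The map $\iota$ sends each right answer to the true product with $\tilde H$ and preserves inner products. The simulated transcript therefore follows the two rules above, except that each $\chi^2_k$ becomes $\chi^2_{k+1}$. Here $k\ge d-\tau\ge d/2$, and $\operatorname{KL}(\chi^2_{k+1}\|\chi^2_k)=O(1/k)$. By the chain rule and Pinsker's inequality, the two transcript laws are within total variation $O(\sqrt{\tau/d})$. This is at most $0.04$ for small $c_0$ and $\alpha$.

In the simulation, (5) implies $\|\tilde Hv\|_2\le0.01$ with $v_0=1$. So column $0$ of $\tilde H$ is within $0.01$ of the span of the other $d$ columns. That distance is the absolute value of a standard Gaussian, so this has probability at most $0.01$. Hence (5) holds for $H$ with probability at most $0.05$. ∎

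**Proof of Theorem 1(b).** Apply Lemma 3 to the distribution of Lemma 4, with $m=2d=O(\epsilon^{-2/3})$. Since $n\ge\epsilon^{-5}$, we have $mN/n=o(1)$ and $g=\Omega(\epsilon^{8/3}n/\ln n)$. The hypothesis on $S$ then gives $q\sqrt S/g=O(\sqrt c)$. For small $c$, the resulting algorithm succeeds with probability greater than $1/2$. Lemma 4 forces
$$T>c_0d=\Omega\big(\epsilon^{-2/3}/\ln^{1/3}(1/\epsilon)\big).\qquad∎$$

### A.4 Upper bounds

**Proof of Theorem 2.** (a) Let $N=\lceil2n/(\epsilon-2\delta)\rceil$. Round an equilibrium of $\Gamma$ to strategies whose coordinates are multiples of $1/N$, moving each strategy by at most $n/N$ in $\ell_1$. Store the result. Its gap is at most $2n/N$ in $\Gamma$, and hence at most $2n/N+2\delta\le\epsilon$ in $\Gamma'$.

(b) Store a rounding $B$ of $\Gamma$ with $\|B-\Gamma\|_\infty\le\delta$. Then $R=\Gamma'-B$ has $\|R\|_\infty\le2\delta$. Let
$$\Phi(v)=\lambda^{-1}\ln\sum_ie^{\lambda v_i},\qquad\lambda=\delta^{-1}\sqrt{\ln n/T}.$$
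Start from $v_0=v_0'=0$. In round $t$, choose strategies satisfying
$$x_t=\nabla\Phi(v_{t-1}+By_t),\qquad y_t=\nabla\Phi(v'_{t-1}-B^\top x_t).$$
They exist by Brouwer's theorem and require no queries. Sample $i_t\sim x_t$ and $j_t\sim y_t$, read that row and column, and set
$$v_t=v_{t-1}+By_t+Re_{j_t},\qquad v_t'=v_{t-1}'-B^\top x_t-R^\top e_{i_t}.$$

Convexity and Hoeffding's lemma give, respectively,
$$\Phi(v_{t-1}+By_t)-\Phi(v_{t-1})\le x_t^\top By_t,\qquad\Phi(v_t)-\Phi(v_{t-1}+By_t)\le x_t^\top Re_{j_t}+2\lambda\delta^2.$$
Add the analogous inequalities for $v'$ and sum over $t$. The terms in $B$ cancel, leaving
$$\max_iv_{T,i}+\max_jv'_{T,j}\le\frac{2\ln n}\lambda+4\lambda\delta^2T+\sum_t\big(x_t^\top Re_{j_t}-e_{i_t}^\top Ry_t\big).$$
Let $\bar x,\bar y$ be the average strategies. The last sum is a martingale with increments bounded by $4\delta$. So is every coordinate of $v_T-T\Gamma'\bar y$ and of $v_T'+T\Gamma'^\top\bar x$. By Azuma's inequality, all $2n+1$ are $O(\delta\sqrt{T\ln n})$ in absolute value with probability at least $2/3$. The gap of $(\bar x,\bar y)$ is then $O(\delta\sqrt{\ln n/T})$. ∎

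### A.5 Consequences

**Proof of Corollary 1.** The average regrets and strategies are $4n$ numbers in $[-2,2]$. Rounding them to the stated accuracy turns the solver into a transfer scheme with $S=O(n^{21/20})$. Since $\delta\ge\epsilon/2$ and $\epsilon\ge n^{-1/8}$, both memory thresholds in Theorem 1 are $\Omega(n^{13/12}/\ln^2n)$. This exceeds $S$ when $\epsilon$ is small. ∎

**Proof of Corollary 2.** An $(n,\delta,\delta)$-scheme yields an $(n,\delta',\delta')$-scheme for every $\delta'\in[\delta,1]$, by multiplying both games by $\delta/\delta'$. Apply Theorem 1 with $\kappa=1$, choosing
$$\delta'=\max\Big\{\delta,\Big(\frac S{cn^2}\Big)^{1/4}\Big\}\ \text{ for (a)},\qquad\delta'=\max\Big\{\delta,\Big(\frac{S\ln^2n}{cn^2}\Big)^{3/22}\Big\}\ \text{ for (b)}.$$
For small $c'$, both choices satisfy $n^{-1/5}\le\delta'\le c$ and the relevant memory hypothesis. Substitution gives the two bounds.

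When $\delta=n^{-a}$, the first term of each minimum exceeds the permitted query count by a power of $n$. The second term therefore forces $S=\tilde\Omega(n^2)$. Theorem 2(b) supplies the matching scheme. ∎
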